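# A Sharp Angle Condition for Global Solvability of Differential Inverse Mixed Variational Inequalities with Nearly Constant Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study differential inverse mixed variational inequalities in finite dimensional spaces without assuming linear growth of the static solutions. The matrix $F$ of the inequality is monotone plus, the data are Lipschitz with a bounded control coefficient, and the coupling between control and constraint is sufficiently close to a constant matrix $M$. Suppose that the compression $M_0$ of $M$ to $\ker F$ is positive definite. If the sector angles of $F$ and $M_0$ add up to less than $\pi/2$, then a global Carathéodory weak solution exists for every closed convex set, every proper lower semicontinuous convex function and every consistent initial state. Its control has an $L^2$ bound whose constant is independent of the set and the function, and the Euler method converges along subsequences. If the angles add up to more than $\pi/2$, then there is a problem that blows up in finite time although its static part is well-posed for every parameter. Positive definiteness of $M_0$ together with the strict angle inequality is necessary and sufficient, both for the uniform bound and for solvability that persists under small perturbations of the coupling.

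**Key words:** *differential inverse mixed variational inequality, monotone plus matrix, well-posedness, Carathéodory weak solution, blow-up, Euler method*

**Mathematics Subject Classification:** *49J40, 34A60, 47H05, 65L20*

## 1 Introduction

Differential variational inequalities, in which the control of an ordinary differential equation solves a variational inequality depending on the state, were studied systematically by Pang and Stewart [17]. Mixed and inverse versions followed in [16] and [13]. Li, Wang, Li and Huang [14] then coupled a differential equation with the inverse mixed variational inequality (IMVI) of [15].

We recall their model. Let $K\subset R^n$ be closed and convex, let $\varphi:R^n\to(-\infty,+\infty]$ be lower semicontinuous, convex and finite somewhere on $K$, and let $F\in R^{n\times n}$. For $q\in R^n$, denote by $S(q)=S(K,q+F,\varphi)$ the set of all $u\in R^n$ such that

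$$q+Fu\in K,\qquad \langle v-q-Fu,u\rangle+\varphi(v)-\varphi(q+Fu)\ge 0\quad\forall v\in K.$$

Given $a:\Omega\to R^m$, $b:\Omega\to R^{m\times n}$ and $G:\Omega\to R^n$, where $\Omega=[0,T]\times R^m$, the differential inverse mixed variational inequality (DIMVI) is

$$\begin{cases}\dot x(t)=a(t,x(t))+b(t,x(t))u(t),\\ u(t)\in S(G(t,x(t))),\\ x(0)=x^0.\end{cases}\tag{1.1}$$

A Carathéodory weak solution consists of an absolutely continuous $x$ with $x(0)=x^0$ and an integrable $u$ satisfying the first two lines almost everywhere on $[0,T]$. We call $x^0$ *consistent* if $S(G(0,x^0))\neq\emptyset$.

In [14], $F$ is monotone plus and existence is derived from linear growth of $S$. Theorem 3.14 of that paper lists five sufficient conditions. For a matrix $F$, four of them force $F$ to be nonsingular. The remaining one, condition (a), asks only that the IMVI be well-posed in the sense of Hu and Fang [10]. However, well-posedness does not imply linear growth, and Section 1.1 shows that it does not imply solvability of (1.1) either. This raises the following question.

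*How must the differential equation be coupled to a singular monotone plus matrix for well-posedness of the static problem to guarantee a solution on all of $[0,T]$?*

We consider couplings close to a constant matrix $M$. The model case is $b=B$, $G(t,x)=Hx+g(t)$ and $M=HB$; the precise hypothesis is $(\mathrm C_\delta)$ in Section 2. Let $M_0=\Pi M|_{\ker F}$, where $\Pi$ is the orthogonal projection onto $\ker F$. Let $\vartheta(\cdot)$ be the half-angle of the smallest sector about the positive axis that contains the numerical range. The answer is governed by the condition

$$M_0\text{ is positive definite}\quad\text{and}\quad \vartheta(F)+\vartheta(M_0)<\frac\pi2. \tag{S}$$

For monotone plus $F$, Lipschitz $a,b,G$ and bounded $b$, we prove the following.

- If (S) holds and the coupling is close enough to $M$, then (1.1) is solvable for every $K$, $\varphi$ and consistent $x^0$, and the Euler method converges along subsequences (Theorem 3.5). No well-posedness, growth condition or constraint qualification is needed.
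- If $M_0$ is positive definite and the angle sum exceeds $\pi/2$, then a DIMVI with coupling exactly $M$ and a well-posed static part can blow up (Theorem 4.2).
- Condition (S) characterizes both solvability under all small perturbations of the coupling and solvability with a bound uniform in $K$ and $\varphi$ (Theorem 4.4).

One borderline question remains open. When the angle sum equals $\pi/2$ and the coupling is exactly $M$, we show that the uniform bound fails, but we do not decide whether solutions always exist.

The closest earlier results use a symmetry. For $F=0$ and positive definite $M$, the model case is a doubly nonlinear equation of the type solved by Colli and Visintin [7], and $\varphi$ serves as an energy. For general monotone $F$ there is an extensive theory of passive and related Lur'e systems [2, 3, 4, 21]. It uses a symmetric positive definite $W$ with $WB=H^\top$ on $\ker(F+F^\top)$, which forces $M_0$ to be symmetric. That theory also gives uniqueness, and parts of it cover arbitrary maximal monotone graphs; we claim neither. Our theorem allows $F$ and $M_0$ to be nonsymmetric at the same time and determines how much asymmetry is admissible. Other results restrict the nonlinearity: see [17, Section 8] for polyhedral cones adapted to $\ker F$, [9] for single-valued Lur'e systems with feedthrough, and [5] for a dissipativity condition replacing linear growth.

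Our estimate uses the multiplier method of Popov and of Zames and Falb [22], extended to gradients of convex functions in [19]. Sums of sector angles appear in the small phase theorem for linear feedback [6], and Fourier positivity was used for complementarity problems in [20]. Our multiplier is modeled on Kaplan's use of the Hilbert transform [11]. To our knowledge, the resulting existence theorem and the matching blow-up construction are new.

### 1.1 Two examples of DIMVI

Let $m=n=1$, $F=0$, $K=R$, $\varphi(w)=w^4/4$, $a=0$, $b=-1$ and $G(t,x)=x$. The IMVI has the solution $-q^3$ and is well-posed for every $q$ by Lemma 2.5. Yet (1.1) reads $\dot x=x^3$, which has no solution on $[0,T]$ for large $x^0$. Thus Theorem 3.14(a) of [14], and the growth assertion of its Theorem 3.7, need an additional hypothesis.

Here the feedback has the wrong sign, but correcting the sign is not enough in general. Let $m=n=4$, $a=0$, $b=M$ and $G(t,x)=x$, where

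$$F=\begin{pmatrix}1&-k_1&0&0\\ k_1&1&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix},\qquad M=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&-k_2\\0&0&k_2&1\end{pmatrix}.$$

In the language of the price control model in [14], two taxes affect the market at once, and two act only through the shipments. The numbers $k_1,k_2$ measure the asymmetry of the cross effects. The matrix $F$ is always monotone plus, $M$ is always positive definite, and $\tan\vartheta(F)=|k_1|$, $\tan\vartheta(M_0)=|k_2|$. If $|k_1k_2|<1$, every consistent problem is solvable. If $|k_1k_2|>1$, some problem with a well-posed static part blows up.

## 2 Preliminaries

Positive definite matrices are not assumed symmetric. We write $z^\top$ for the transpose and $z^*$ for the conjugate transpose. For complex vectors $y,z$,

$$\langle \operatorname{Re}y,\operatorname{Re}z\rangle=\tfrac12\operatorname{Re}(y^*z+y^\top z).\tag{2.1}$$

**Definition 2.1.** A linear operator $A$ on a Euclidean space is *monotone plus* if $\langle Av,v\rangle\ge0$ for all $v$, with equality only when $Av=0$. Its *angle* $\vartheta(A)$ is the least $\vartheta\in[0,\pi/2)$ such that

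$$|\operatorname{Im}z^*Az|\le\tan\vartheta\,\operatorname{Re}z^*Az\quad\text{for all complex }z.$$

For such an operator, $\ker A=\ker A^\top=\ker(A+A^\top)$. Hence $A$ is the orthogonal sum of a positive definite operator and a zero operator. It follows that the angle exists and that $\langle Av,v\rangle\ge c_A\|Av\|^2$ for some $c_A>0$. The angle vanishes exactly when $A$ is symmetric. If $\ker F=\{0\}$, we regard (S) as satisfied, with $\vartheta(M_0)=0$.

**Lemma 2.2.** *Let $A$ be monotone plus with $\vartheta=\vartheta(A)>0$. For either sign, there is a vector $y$ in the complexification of $(\ker A)^\perp$ such that $y^\top Ay=0$ and $y^*Ay=e^{\pm i\vartheta}$. Moreover,*

$$\langle A\operatorname{Re}(\zeta y),\operatorname{Re}(\zeta y)\rangle=\tfrac12|\zeta|^2\cos\vartheta\qquad\forall\zeta\in\mathbb C.\tag{2.2}$$

*In particular, $\operatorname{Re}y$ and $\operatorname{Im}y$ are linearly independent.*

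*Proof.* Let $P$ and $N$ be the symmetric and skew parts of $A$ on $(\ker A)^\perp$. The extreme eigenvalues of the Hermitian operator $-iP^{-1/2}NP^{-1/2}$ are $\pm\tan\vartheta$. Hence $Ny=\pm i\tan\vartheta\,Py$ for some $y\ne0$. Since $y^\top Ny=0$, also $y^\top Py=0$. Finally, $y^*Ay=(1\pm i\tan\vartheta)y^*Py$. Normalize $y$ and apply (2.1). □

Let $\psi$ equal $\varphi$ on $K$ and $+\infty$ elsewhere. Then

$$u\in S(q)\iff -u\in\partial\psi(q+Fu).$$

We use standard facts on maximal monotone mappings from [18, Chapter 12].

**Lemma 2.3.** *Let $A$ be a monotone matrix and $S_A(q)=S(K,q+A,\varphi)$. Then $-S_A$ is maximal monotone, and*

$$\langle A(u-u'),u-u'\rangle\le-\langle q-q',u-u'\rangle\quad\text{for }u\in S_A(q),\ u'\in S_A(q').\tag{2.3}$$

*If $\langle Av,v\rangle\ge c\|v\|^2$ for all $v$, with $c>0$, then $S_A$ is everywhere single-valued and $1/c$-Lipschitz.*

*Proof.* By conjugacy, $-S_A=(A+\partial\psi^*)^{-1}$. The sum $A+\partial\psi^*$ is maximal monotone, and it is strongly monotone in the last case. Inequality (2.3) is the monotonicity of $\partial\psi$. □

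**Remark 2.4.** The same identity shows that $u\in S(q)$ if and only if $0\in q+Fu+\partial f(u)$, where $f(u)=\psi^*(-u)$. Our results therefore also apply to the problems of [16, 17] when the mapping in the inequality is linear and monotone plus.

For $\alpha\ge0$, $\varepsilon>0$ and fixed $q$, the approximating solution set $T_\alpha(\varepsilon)$ of [10, 14] consists of all $u$ such that $w=q+Fu\in K$ and

$$\langle w-v,u\rangle+\varphi(w)-\varphi(v)\le\tfrac\alpha2\|w-v\|^2+\varepsilon\qquad\forall v\in K.$$

We call the IMVI *well-posed* if, for every $\alpha\geq 0$, these sets are nonempty and $\operatorname{diam}T_\alpha(\varepsilon)\to0$ as $\varepsilon\to0$.

**Lemma 2.5.** *Let $F$ be monotone plus, let $K=R^n$, and let $\varphi:R^n\to R$ be convex with locally Lipschitz gradient. Then $S$ is everywhere single-valued and locally Lipschitz, and the IMVI is well-posed for every $q$.*

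*Proof.* Let $u\in T_\alpha(\varepsilon)$ with $\varepsilon\le1$. Replacing $v$ by $w+t(v-w)$, where $0<t\le1$, and using convexity gives

$$\langle w-v,u\rangle+\varphi(w)-\varphi(v)\le\tfrac{\alpha t}2\|w-v\|^2+\varepsilon/t.\tag{2.4}$$

If $u\neq0$, take $v=q-u/\|u\|$ and fix $t$ with $\alpha t\le c_F/2$. Since $\varphi(w)\ge\varphi(q)-\|\nabla\varphi(q)\|\|Fu\|$, we obtain

$$\tfrac{c_F}2\|Fu\|^2+\|u\|\le C(1+\|Fu\|),$$

uniformly for $q$ in a bounded set. Thus $T_\alpha(1)$ and its subset $S(q)$ are bounded uniformly for such $q$. A maximal monotone mapping that is bounded on bounded sets has full domain, so $S(q)\ne\emptyset$ for all $q$.

Let $u\in S(q)$ and $u'\in S(q')$, with $q,q'$ in a bounded set. The equation $u=-\nabla\varphi(q+Fu)$ and (2.3) give

$$\|u-u'\|\le C(\|q-q'\|+\|F(u-u')\|),\qquad c_F\|F(u-u')\|^2\le\|q-q'\|\|u-u'\|.$$

Hence $\|u-u'\|\le C'\|q-q'\|$. Finally, let $u_k\in T_\alpha(\varepsilon_k)$ with $\varepsilon_k\to0$. This sequence is bounded, and each cluster point satisfies (2.4) with $\varepsilon=0$. Letting $t\to0$ shows that the cluster point is $S(q)$. □

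**Lemma 2.6** ([12])**.** *Let $\Phi:R^n\to R$ have a locally Lipschitz gradient, and let $\Phi(v)\to+\infty$ as $\|v\|\to\infty$. Then the convex envelope of $\Phi$ has a locally Lipschitz gradient.*

From now on, $F$ is monotone plus and $M\in R^{n\times n}$. We use the following conditions.

**(A)** $a$, $b$ and $G$ are Lipschitz continuous on $\Omega$.

**(B)** $b$ is bounded on $\Omega$.

**$(\mathrm C_\delta)$** For all $(t,y),(t',x)\in\Omega$ and $v\in R^n$,
$$\|G(t,y+b(t',x)v)-G(t,y)-Mv\|\le\delta\|v\|.$$

For $G(t,x)=Hx+g(t)$, the last condition means $\|Hb(t,x)-M\|\le\delta$. We denote by $L$ a common bound for $\sup\|b\|$, $\sup_t\|a(t,0)\|$ and the Lipschitz constants of $a$ and $G$.

## 3 Existence of Solutions and the Euler Method for DIMVI (1.1)

We first express (S) as a coercivity inequality.

**Lemma 3.1.** *If (S) holds, there are $\kappa,\lambda,c>0$ such that*

$$\operatorname{Re}\Big[\Big(\kappa+\frac{\bar s}{|s|}\Big)v^*(sF+M)v\Big]\ge c\|v\|^2\quad\text{whenever }v\in\mathbb C^n,\ \operatorname{Re}s\ge\lambda.\tag{3.1}$$

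*Proof.* By (S), we can choose $\kappa>\tan\vartheta(M_0)$ with $\kappa\tan\vartheta(F)<1$. Write $v=y+z$ with $z=\Pi v$, so that $v^*Fv=y^*Fy$. Let $\operatorname{Re}s>0$.

The number $(\kappa+\bar s/|s|)s=\kappa s+|s|$ has real part at least $|s|$ and imaginary part at most $\kappa|s|$ in modulus. The number $\kappa+\bar s/|s|$ has real part at least $\kappa$ and imaginary part at most $1$ in modulus. Hence, for some $c_1>0$,

$$\operatorname{Re}[(\kappa s+|s|)y^*Fy]\ge|s|(1-\kappa\tan\vartheta(F))\operatorname{Re}y^*Fy\ge c_1|s|\|y\|^2,$$

$$\operatorname{Re}[(\kappa+\bar s/|s|)z^*Mz]\ge(\kappa-\tan\vartheta(M_0))\operatorname{Re}z^*Mz\ge c_1\|z\|^2.$$

The remaining terms have modulus at most

$$(1+\kappa)\|M\|(2\|y\|\|z\|+\|y\|^2)\le\tfrac{c_1}2\|z\|^2+C\|y\|^2.$$

Thus (3.1) holds with $c=c_1/2$ and large $\lambda$. □

Put $\gamma=(1+\kappa)/c$. Both $\gamma$ and $\lambda$ depend only on $F$ and $M$. Taking $s=1/h$ in (3.1) gives

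$$\langle(F+hM)v,v\rangle\ge\frac h\gamma\|v\|^2\qquad(v\in R^n,\ 0<h\le1/\lambda).$$

By Lemma 2.3, the mapping $R_h=S_{F+hM}$ is everywhere single-valued and $\gamma/h$-Lipschitz.

The next identity lets us obtain the multiplier $|s|$ from monotonicity alone.

**Lemma 3.2.** *For each $r\in(0,1)$, there is a summable sequence $d_l\ge0$ such that*

$$|1-\zeta|=\sum_{l\ge1}d_l|1-\zeta^l|^2\qquad\text{for }|\zeta|=r.$$

*Proof.* The binomial series gives $(1-\zeta)^{1/2}=\sum_{j\ge1}p_j(1-\zeta^j)$, where $p_1>p_2>\dots>0$ and $\sum p_j=1$. By the variance identity,

$$|1-\zeta|=\sum_lp_l|1-\zeta^l|^2-\sum_{j,l\ge1}p_jp_{j+l}|\zeta^j-\zeta^{j+l}|^2.$$

So we may take $d_l=p_l-\sum_jp_jp_{j+l}r^{2j}$, which lies in $[0,p_l]$. □

**Lemma 3.3.** *Assume (S). Let $0<h\le1/(2\lambda)$ and $r_0=1-\lambda h$. Suppose that $u^j\in S(q^j)$ for $0\le j\le k$ and*

$$q^j=q^{j-1}+h(Mu^j+\beta^j)\qquad(1\le j\le k).\tag{3.2}$$

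*Then, for any $K$ and $\varphi$,*

$$\sum_{j=1}^kr_0^{2j}\|u^j-u^0\|^2\le\gamma^2\sum_{j=1}^kr_0^{2j}\|\beta^j+Mu^0\|^2.\tag{3.3}$$

*Proof.* Put $w^j=q^j+Fu^j$. Replace $(u^j,q^j,\beta^j)$ by $(u^j-u^0,q^j-q^0,\beta^j+Mu^0)$, and replace $\psi$ by $\psi(w^0+\cdot)-\psi(w^0)+\langle u^0,\cdot\rangle$. This preserves (3.2) and the inclusions $-u^j\in\partial\psi(w^j)$. We may therefore assume

$$u^0=q^0=w^0=0,\qquad\psi\ge\psi(0)=0.$$

*Step 1: infinite sequences.* Write $\|v\|_r^2=\sum_{j\ge1}r^{2j}\|v^j\|^2$. Suppose that the hypotheses hold for all $j$, that $0<r\le r_0$, and that $\|u\|_r$ and $\|\beta\|_r$ are finite. We claim that

$$\|u-u^0\|_r\le\gamma\|\beta+Mu^0\|_r.\tag{3.4}$$

It suffices to prove this under the above normalization. Set $u^j=w^j=0$ for $j<0$. Since $r<1$, (3.2) gives $\|w\|_r<\infty$. Also $0\le\psi(w^j)\le-\langle u^j,w^j\rangle$, so all the following sums converge. The subgradient inequality yields

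$$\sum_{j\geq1}r^{2j}\langle u^j,w^j-w^{j-1}\rangle\le\sum_{j\geq1}r^{2j}\big(\psi(w^{j-1})-\psi(w^j)\big)=(r^2-1)\sum_{j\geq1}r^{2j}\psi(w^j)\le0.$$

Monotonicity yields, for every $l\ge1$,

$$\sum_{j\geq1}r^{2j}\langle u^j-u^{j-l},w^j-w^{j-l}\rangle\le0.$$

Let $\hat v(\zeta)=\sum_{j\geq1}v^j\zeta^j$, and let $\oint$ denote the mean over $|\zeta|=r$. By Parseval's identity, these inequalities become

$$\operatorname{Re}\oint(1-\zeta)\hat u^*\hat w\le0,\qquad\operatorname{Re}\oint|1-\zeta^l|^2\hat u^*\hat w\le0.$$

With $s=(1-\zeta)/h$, Lemma 3.2 therefore gives

$$\operatorname{Re}\oint(\kappa s+|s|)\hat u^*\hat w\le0.$$

On the circle, $\operatorname{Re}s\ge\lambda$, and (3.2) gives $s\hat w=(sF+M)\hat u+\hat\beta$. By (3.1),

$$c\|u\|_r^2\le(1+\kappa)\|u\|_r\|\beta\|_r.$$

This proves (3.4).

*Step 2: finite sequences.* We use a tail argument in the manner of Datko [8]. Extend the normalized sequences to $j>k$ by

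$$\beta^j=0,\qquad u^j=R_h(q^{j-1}),\qquad q^j=q^{j-1}+hMu^j,$$

where $R_h$ corresponds to the normalized $\psi$. Then $u^j\in S(q^j)$ for all $j$. Since $R_h$ is Lipschitz, the sequences grow at most geometrically. Hence $\hat u$ has a positive radius of convergence $\rho$.

Suppose that $\rho\le r_0$, and let $0<r<\rho$. For $l\ge k$, apply (3.4) to the shifted sequence $(u^{l+j})_{j\ge0}$, whose forcing is zero. We obtain

$$\sum_{j\ge1}r^{2j}\|u^{l+j}\|^2\le\Lambda\|u^l\|^2,\qquad\Lambda=\frac{(1+\gamma\|M\|)^2}{1-r_0^2}.$$

The tails $E_l=\sum_{j\ge l}r^{2j}\|u^j\|^2$ thus satisfy $E_{l+1}\le\Lambda(E_l-E_{l+1})$. Consequently $E_l=O((1+1/\Lambda)^{-l})$, and so $\rho\ge r\sqrt{1+1/\Lambda}$. As $\Lambda$ is independent of $r$, letting $r\uparrow\rho$ gives a contradiction.

Hence $\rho>r_0$, and (3.4) with $r=r_0$ implies (3.3). □

We now consider the Euler method of [14, 17]. Fix $\theta\in[0,1]$, and let $h=T/N$ and $t_j=jh$. For $j=1,\dots,N$, solve

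$$\begin{cases}x^j=x^{j-1}+h\big[a(t_j,\theta x^{j-1}+(1-\theta)x^j)+b(t_{j-1},x^{j-1})u^j\big],\\ u^j\in S(G(t_j,x^j)).\end{cases}\tag{3.5}$$

Let $x_h$ be the piecewise linear interpolant of the $x^j$, and let $u_h=u^j$ on $(t_{j-1},t_j]$.

**Lemma 3.4.** *Assume (S), (A), (B) and $(\mathrm C_\delta)$ with $\delta\le1/(2\gamma)$, and let $u^0\in S(G(0,x^0))$. There are $h_0,C>0$, depending only on $F,M,L,T$, such that (3.5) is solvable for $h\le h_0$ and each of its solutions satisfies*

$$\|x_h\|_{L^\infty}+\|\dot x_h\|_{L^2}+\|u_h\|_{L^2}\le C(1+\|x^0\|+\|u^0\|).\tag{3.6}$$

*Proof.* Let $h\le1/(2\lambda)$ and $hL\le1/2$, and put $q^j=G(t_j,x^j)$. Given $x^{j-1}$, the contraction principle shows that the first line of (3.5) determines $x^j=X(u)$ continuously in terms of $u=u^j$. The value of $a$ in that line has norm at most $2L(1+\|x^{j-1}\|)+2hL^2\|u\|$. In particular,

$$\|X(u)-x^{j-1}\|\le Ch(1+\|x^{j-1}\|+\|u\|).\tag{3.7}$$

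Define $\beta(u)=h^{-1}[G(t_j,X(u))-q^{j-1}]-Mu$. By (A) and $(\mathrm C_\delta)$, for small $h$,

$$\|\beta(u)\|\le C(1+\|x^{j-1}\|)+(\delta+2hL^3)\|u\|\le C(1+\|x^{j-1}\|)+\frac3{4\gamma}\|u\|.\tag{3.8}$$

The second line of (3.5) is equivalent to $u=R_h(q^{j-1}+h\beta(u))$. The right side is continuous in $u$ and has norm at most $C'+\frac34\|u\|$, with $C'$ independent of $u$. Brouwer's theorem gives a solution.

Any solution of (3.5) satisfies (3.2), with $\beta^j$ bounded as in (3.8). Take square roots in (3.3), use the triangle inequality, and absorb the term with factor $3/4$. Since $e^{-4\lambda T}\le r_0^{2j}\le1$, we obtain

$$h\sum_{j=1}^k\|u^j\|^2\le C\Big(1+\|u^0\|^2+h\sum_{j=0}^{k-1}\|x^j\|^2\Big)\qquad(k\le N).\tag{3.9}$$

Summing (3.7), and then using the Cauchy–Schwarz inequality and (3.9), gives

$$\|x^k\|^2\le C\Big(1+\|x^0\|^2+\|u^0\|^2+h\sum_{j=0}^{k-1}\|x^j\|^2\Big).$$

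The discrete Gronwall inequality bounds $x_h$. The other two bounds follow from (3.9) and (3.7). □

**Theorem 3.5.** *Let $F$ be monotone plus. Assume (S), (A), (B) and $(\mathrm C_\delta)$ with $\delta\le1/(2\gamma)$. Let $K$ and $\varphi$ be arbitrary as in Section 1, and let $u^0\in S(G(0,x^0))$. Then DIMVI (1.1) has a Carathéodory weak solution on $[0,T]$ such that*

$$\|u\|_{L^2}\le C(1+\|x^0\|+\|u^0\|),\qquad C=C(F,M,L,T).\tag{3.10}$$

*Moreover, (3.5) is solvable for all small $h$. Every sequence of its solutions with $h\to0$ has a subsequence along which $x_h\to x$ uniformly, $u_h\to u$ weakly in $L^2$, and $Fu_h\to Fu$ strongly in $L^4$, where $(x,u)$ is such a solution.*

*Proof.* By (3.6), along a subsequence $x_h\to x$ uniformly and $u_h\to u$ weakly in $L^2$, and (3.10) holds. Since $\|x^j-x^{j-1}\|=O(\sqrt h)$, the step functions formed from the values of $a$ and $b$ in (3.5) converge uniformly. Passing to the limit in the integrated first line of (3.5) gives

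$$x(t)=x^0+\int_0^t[a(\tau,x(\tau))+b(\tau,x(\tau))u(\tau)]\,d\tau.$$

Likewise, the step function $q_h$ with values $G(t_j,x^j)$ converges uniformly to $q=G(\cdot,x(\cdot))$. For $u'\in S(q')$ and measurable $E\subset[0,T]$, (2.3) gives

$$\int_E\langle q_h-q',u_h-u'\rangle\,dt\le0.$$

This inequality passes to the limit. Let $(q',u')$ range over a countable dense subset of the graph of $S$. It follows that, for almost every $t$, the inequality $\langle q(t)-q',u(t)-u'\rangle\le0$ holds on the whole graph. By maximality, $u(t)\in S(q(t))$.

Finally, (2.3) gives $c_F\|F(u_h-u)\|^2\le\|q_h-q\|\|u_h-u\|$ almost everywhere. The right side tends to zero in $L^2$. □

**Remark 3.6.** Theorem 4.4 of [14] assumes linear growth of $S$, an upper bound for $\varphi$, and the discrete Lipschitz estimate (4.9) of that paper. Under (S) and $(\mathrm C_\delta)$ with $\delta\le1/(2\gamma)$, none of these is needed. In Theorem 3.5, $S(q)$ may be empty for some $q$ and unbounded for others.

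## 4 Nonexistence of Solutions for DIMVI (1.1)

Except in Proposition 4.6, the examples below have $m=n$, $b=M$, $G(t,x)=x+g(t)$ with $g$ Lipschitz, and constant $a$. They satisfy (A), (B) and $(\mathrm C_0)$.

**Proposition 4.1.** *If $M_0$ is not positive definite, then some problem of this form with consistent $x^0$ has no Carathéodory weak solution for any $T>0$.*

*Proof.* Choose a unit vector $v\in\ker F$ with $\langle Mv,v\rangle\le0$. Let $K=\{w:\langle v,w\rangle\ge0\}$, $\varphi=0$, $a=-v$, $g=0$ and $x^0=0$. Then $0\in S(0)$. Any control is a nonnegative multiple of $v$, so $Fu=0$ and $x(t)\in K$. But $\langle v,\dot x\rangle\le-1$, which is a contradiction. □

**Theorem 4.2.** *Let $F$ be monotone plus, let $M_0$ be positive definite, and suppose that $\vartheta(F)+\vartheta(M_0)>\pi/2$. Let $K=R^n$. There is a convex function $\varphi:R^n\to R$ with locally Lipschitz gradient such that:*

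(i) *the IMVI is well-posed for every $q$, and $S$ is locally Lipschitz;*

(ii) *for every $T>0$, there is an $x^0$ for which the solution of*
$$\dot x=Mu,\qquad u\in S(x),\qquad x(0)=x^0$$
*tends to infinity at a time $T_*<T$. In particular, there is no Carathéodory weak solution on $[0,T]$.*

*Proof.* We construct an expanding spiral and then a convex function for which it is a trajectory.

*Step 1: the spiral.* Both angles are positive. Choose $p>0$ so small that $\mu=p+i$ satisfies

$$\arg\mu>\pi-\vartheta(F)-\vartheta(M_0).$$

Lemma 2.2 gives $y$ and $z$, in the complexifications of $(\ker F)^\perp$ and $\ker F$ respectively, with

$$y^\top Fy=z^\top Mz=0,\qquad\arg y^*Fy=\vartheta(F),\qquad\arg z^*Mz=-\vartheta(M_0).$$

The number $z^*Mz/\mu$ has an argument in $(\pi,\pi+\vartheta(F))$. We can therefore multiply $y$ and $z$ by positive numbers so that

$$y^*Fy+z^*Mz/\mu=-2.\tag{4.1}$$

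For $0<\eta\le p/4$ and $\sigma\ge0$, define

$$u(\sigma)=\operatorname{Re}\big[ye^{\mu\sigma}+ze^{(\mu+\eta)\sigma}\big],\qquad x(\sigma)=M\operatorname{Re}\Big[\frac{ye^{(\mu-2\eta)\sigma}}{\mu-2\eta}+\frac{ze^{(\mu-\eta)\sigma}}{\mu-\eta}\Big],$$

and put $w=x+Fu$. Then $x'(\sigma)=e^{-2\eta\sigma}Mu(\sigma)$, and

$$u'(\xi)=\operatorname{Re}\big[\mu ye^{\mu\xi}+(\mu+\eta)ze^{(\mu+\eta)\xi}\big],$$

$$w'(\rho)=\operatorname{Re}\big[\mu Fye^{\mu\rho}+Mze^{(\mu-\eta)\rho}+Mye^{(\mu-2\eta)\rho}\big].$$

Using (2.1) and $z^*F=z^\top F=0$, we find

$$\langle u'(\xi),w'(\rho)\rangle=\tfrac12\operatorname{Re}\Big[e^{\bar\mu\xi+\mu\rho}\Big(|\mu|^2y^*Fy+(\bar\mu+\eta)e^{\eta(\xi-\rho)}z^*Mz\Big)\Big]+\mathcal R.$$

Here $\mathcal R$ collects the pairings of $y$ with $Mz$, of $y$ with $My$, and of $z$ with $My$. With $C$ independent of $\eta$, we have

$$|\mathcal R|\le Ce^{p(\xi+\rho)+\eta|\xi-\rho|-\eta\rho},\qquad\big|(\bar\mu+\eta)e^{\eta(\xi-\rho)}-\bar\mu\big|\le C\eta e^{p|\xi-\rho|/2}.$$

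Fix first $\eta$ small and then $\sigma_0\geq 0$ large. By (4.1), for all $\xi,\rho\ge\sigma_0$,

$$\Big|\langle u'(\xi),w'(\rho)\rangle+|\mu|^2\operatorname{Re}e^{\bar\mu\xi+\mu\rho}\Big|\le\frac{p^2}8e^{p(\xi+\rho)+p|\xi-\rho|/2}.\tag{4.2}$$

*Step 2: supporting affine functions.* For $\sigma,\tau\ge\sigma_0$, put

$$f(\sigma)=-\int_{\sigma_0}^\sigma\langle u(\rho),w'(\rho)\rangle\,d\rho,\qquad\ell_\sigma(v)=f(\sigma)-\langle u(\sigma),v-w(\sigma)\rangle,$$

and

$$D(\sigma,\tau)=f(\tau)-\ell_\sigma(w(\tau))=-\int_\sigma^\tau\!\!\int_\sigma^\rho\langle u'(\xi),w'(\rho)\rangle\,d\xi\,d\rho.$$

The main term in (4.2) contributes

$$\tfrac12|e^{\mu\tau}-e^{\mu\sigma}|^2\ge\tfrac12(e^{p\tau}-e^{p\sigma})^2$$

to $D$. Let $I$ be the interval between $\sigma$ and $\tau$. The contribution of the error has modulus at most

$$\frac{p^2}8\int_Ie^{p\xi/2}\,d\xi\int_Ie^{3p\rho/2}\,d\rho\le\tfrac14(e^{p\tau}-e^{p\sigma})^2,$$

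because $(1-t^{1/2})(1-t^{3/2})\le\frac32(1-t)^2$ on $[0,1]$. Thus

$$D(\sigma,\tau)\ge\tfrac14(e^{p\tau}-e^{p\sigma})^2.\tag{4.3}$$

We have $\ell_\sigma(v)=-D(\sigma,\sigma_0)-\langle u(\sigma),v-w(\sigma_0)\rangle$ and $\|u(\sigma)\|=O(e^{5p\sigma/4})$. By (4.3), $\ell_\sigma\to-\infty$ uniformly on bounded sets as $\sigma\to\infty$. Hence

$$\varphi_0=\max_{\sigma\ge\sigma_0}\ell_\sigma$$

is a finite convex function. Again by (4.3), $\varphi_0(w(\tau))=\ell_\tau(w(\tau))$. This forces $\|w(\tau)\|\to\infty$, since otherwise $\varphi_0$ would be unbounded below on a bounded set.

Let $\tau>\sigma_0$. By (4.3), the function $\sigma\mapsto\ell_\sigma(w(\tau))$ has its only maximum at $\tau$, with negative second derivative. For $v$ near $w(\tau)$, all maximizers of $\sigma\mapsto\ell_\sigma(v)$ are near $\tau$. By the implicit function theorem, the maximizer is unique and depends smoothly on $v$. So $\varphi_0$ is $C^\infty$ near $w(\tau)$.

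*Step 3: smoothing away from the spiral.* We use a convex envelope, as in the extension method of [1]. The curve $\Gamma=w([\sigma_0+1,\infty))$ is closed. The convex function $\Phi_0=\varphi_0-\ell_{\sigma_0}$ is nonnegative, and $\Phi_0(w(\tau))=D(\sigma_0,\tau)\to\infty$.

About each $w(\tau)\in\Gamma$, choose an open ball of radius at most $1$ on which $\Phi_0$ is smooth and exceeds $\Phi_0(w(\tau))-1$. Let $O$ be the union of these balls. Then $\Phi_0(v)\to\infty$ as $\|v\|\to\infty$ within $O$.

Choose a smooth $\chi:R^n\to[0,1]$ that equals $1$ on $\Gamma$ and has closed support in $O$. Choose also a smooth $\Phi_1\ge\Phi_0+\|\cdot\|$, and put

$$\Phi=\chi\Phi_0+(1-\chi)\Phi_1.$$

This function is smooth and tends to $+\infty$ at infinity. It satisfies $\Phi\ge\Phi_0$, with equality on $\Gamma$. By Lemma 2.6, the convex function $\varphi=\ell_{\sigma_0}+\operatorname{conv}\Phi$ has a locally Lipschitz gradient. Assertion (i) now follows from Lemma 2.5.

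Moreover, $\varphi\ge\varphi_0$ with equality on $\Gamma$. For $\tau\ge\sigma_0+1$, the function $\ell_\tau$ therefore supports $\varphi$ at $w(\tau)$. Thus $\nabla\varphi(w(\tau))=-u(\tau)$, that is, $u(\tau)=S(x(\tau))$.

*Step 4: blow-up.* Choose $\sigma_1\ge\sigma_0+1$ such that $T_*=e^{-2\eta\sigma_1}/(2\eta)<T$, and let $x^0=x(\sigma_1)$. In the time variable

$$t=T_*-\frac{e^{-2\eta\sigma}}{2\eta},$$

the curve $x$ solves $\dot x=MS(x)$ on $[0,T_*)$. Since $w=x+FS(x)$ tends to infinity and $S$ is bounded on bounded sets, $\|x\|\to\infty$ as $t\uparrow T_*$. The right side of the equation is locally Lipschitz, so every Carathéodory weak solution starting at $x^0$ agrees with this curve on $[0,T_*)$. This proves (ii). □

At the threshold, resonance rules out a uniform estimate.

**Proposition 4.3.** *Let $M_0$ be positive definite and $\vartheta(F)+\vartheta(M_0)=\pi/2$. There is a family of problems with $a=0$, $b=M$, $G(t,x)=x+g(t)$, $\varphi=0$, $x^0=0$, $0\in S(G(0,0))$ and a common bound $L$, whose solutions are unique and whose controls are unbounded in $L^1[0,T]$.*

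*Proof.* Both angles are positive. By Lemma 2.2, choose $y,z$ with $y^\top Fy=z^\top Mz=0$, $y^*Fy=e^{i\vartheta(F)}$ and $z^*Mz=e^{-i\vartheta(M_0)}$, where $\Pi y=0$ and $\Pi z=z$. Then $iy^*Fy+z^*Mz=0$. For large $\omega$, put $v=z+\omega^{-1/2}y$. We have

$$v^*(i\omega F+M)v=O(\omega^{-1/2}),\qquad v^\top(i\omega F+M)v=O(\omega^{-1/2}),$$

while $v^*Fv=O(\omega^{-1})$ and $v^\top Fv=0$.

Let $Q$ be the orthogonal projection onto $V=\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$. Since $(v,\bar v)$ tends to the independent pair $(z,\bar z)$, it follows that

$$Q(i\omega F+M)v=O(\omega^{-1/2}),\qquad QFv=O(\omega^{-1}).$$

Take $K=V^\perp$. Then $u\in S(q)$ means that $u\in V$ and $Q(q+Fu)=0$. Define

$$u(t)=\omega^{1/2}t\operatorname{Re}(ve^{i\omega t}),\qquad x(t)=M\int_0^tu(\tau)\,d\tau,\qquad g=-Q(x+Fu).$$

The pair $(x,u)$ solves (1.1), $g(0)=0$, and

$$\dot g(t)=-\omega^{1/2}\operatorname{Re}\big[e^{i\omega t}\big(tQ(i\omega F+M)v+QFv\big)\big]$$

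is bounded on $[0,T]$ uniformly in $\omega$. By (2.2), $\|u(t)\|\ge\|\Pi u(t)\|\ge c\,\omega^{1/2}t$ for a fixed $c>0$.

The difference $d$ of two controls for the same problem takes values in $V$ and satisfies $QFd(t)+QM\int_0^td=0$. By (2.2), $QF$ is positive definite on $V$. Gronwall's inequality gives $d=0$. □

We can now state the characterization.

**Theorem 4.4.** *Let $F$ be monotone plus, $M\in R^{n\times n}$ and $T>0$. Consider all problems (1.1) with this $F$ that satisfy (A) and (B) and have a consistent initial state, with arbitrary $m$, $K$ and $\varphi$. The following are equivalent:*

(a) *$M_0$ is positive definite and $\vartheta(F)+\vartheta(M_0)<\pi/2$;*

(b) *there is $\delta>0$ such that every such problem satisfying $(\mathrm C_\delta)$ has a Carathéodory weak solution on $[0,T]$;*

(c) *for every such problem satisfying $(\mathrm C_0)$ and every $u^0\in S(G(0,x^0))$, there is a Carathéodory weak solution satisfying (3.10), with a constant depending only on $F,M,L,T$.*

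*Proof.* Theorem 3.5 shows that (a) implies (b) and (c). If $M_0$ is not positive definite, both fail by Proposition 4.1. If $M_0$ is positive definite and the angle sum exceeds $\pi/2$, both fail by Theorem 4.2.

Suppose that $M_0$ is positive definite and the sum equals $\pi/2$. Then (c) fails by Proposition 4.3. For $\eta>0$, let $M'=M+\eta(M-M^\top)$. Its compression $M'_0$ is positive definite, and

$$\tan\vartheta(M'_0)=(1+2\eta)\tan\vartheta(M_0)>\tan\vartheta(M_0).$$

Theorem 4.2 applied to $M'$ gives an unsolvable problem. It satisfies $(\mathrm C_\delta)$ relative to $M$, with $\delta=\eta\|M-M^\top\|$. Since $\eta$ is arbitrary, (b) fails. □

**Remark 4.5.** Both angles can be positive only if $\operatorname{rank}F\ge2$ and $\dim\ker F\ge2$. Hence, for $n\le3$, condition (S) says just that $M_0$ is positive definite. The second example of Section 1.1 has the smallest dimension in which the angles matter.

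Finally, closeness to a constant matrix cannot be replaced by imposing (S) at each point separately, even when the coupling is symmetric.

**Proposition 4.6.** *Let $F$ be monotone plus and nonsymmetric, with $\dim\ker F\ge2$. Let $m=n$, $a=0$, $G(t,x)=x$, $K=R^n$ and $T>0$. There are a bounded Lipschitz $b(x)$ with symmetric, uniformly positive definite values, a convex $\varphi$ for which the IMVI is well-posed for every $q$, and an $x^0$, such that (1.1) has no Carathéodory weak solution on $[0,T]$.*

*Proof.* Let $J=\Pi J\Pi$ be skew-symmetric and so large that $M=I+J$ satisfies the hypotheses of Theorem 4.2. Take $\varphi$, $x(\sigma)$ and $u(\sigma)$ from its proof. By (2.2), the norms $\|\Pi u(\sigma)\|$ and $\|\Pi M^{-1}x(\sigma)\|$ are positive constant multiples of $e^{(p+\eta)\sigma}$ and $e^{(p-\eta)\sigma}$, respectively. Also $\|u'(\sigma)\|=O(e^{(p+\eta)\sigma})$. Hence $\nu=u/\|u\|$ is Lipschitz in $\sigma\geq 0$, and $\sigma$ is a Lipschitz function of $x(\sigma)$.

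Define $b$ along the curve by

$$b(x(\sigma))=I-\nu\nu^\top+M\nu(M\nu)^\top.$$

Since $\langle M\nu,\nu\rangle=1$, this matrix is symmetric positive definite and satisfies $b(x(\sigma))u(\sigma)=Mu(\sigma)$. As $\nu$ ranges over the unit sphere, these matrices lie in a compact convex set of symmetric positive definite matrices. Extend each entry of $b$ to a Lipschitz function on $R^n$, and project onto that set.

The curve in Step 4 of the proof of Theorem 4.2 then solves the locally Lipschitz equation $\dot x=b(x)S(x)$ and blows up before $T$. □
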